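# SatMean: Exact Per-Client Harm in Fair Distributed Learning under Label Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware distributed learning weights each client by a nondecreasing function $a$ of its loss, so poisoned labels can earn extra weight. We ask how far this lets poisoned clients move the loss of each regular client. For cross-entropy over model classes closed under averaging predictions, we determine the attainable changes, with no assumption on heterogeneity or gradient norms. The worst-case harm is exactly that of unweighted averaging multiplied by $\sup a/\inf(a+a')$. This factor exceeds one for FairMean and is infinite for $q$-FFL and TERM. It equals one for the weight $1-e^{-z}$, which we call SatMean. With $r$ regular clients, SatMean lowers the approximation ratio for the worst-client loss from $r$ to $(1+\sqrt r)/2$, and no weight with a finite factor does better. We also obtain tight harm rates for unbounded weights, and show that logistic regression reverses the ranking of bounded and unbounded weights.

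## 1. Introduction

In distributed learning, a server fits one model to the data of many clients, usually by minimizing their average loss as in FedAvg [1]. A small average can hide a large loss at one client. Fairness-aware methods therefore multiply the gradient of a client with loss $z$ by a nondecreasing weight $a(z)$. Examples are $z^q$ in $q$-FFL [2] and $e^{\theta z}$ in TERM [3].

Label poisoning also produces large losses, and experiments show that methods favoring poorly served groups can favor poisoned data [4]. One response is to screen updates, as in H-nobs [5] and FUSE [6]. Another is to keep mean aggregation, which Peng et al. [7] proved order-optimal under label poisoning for sufficiently heterogeneous data. Zheng, Zhang and Liu [8] take the second route with FairMean, whose weight $1+\kappa z/(z+\tau)$ is bounded. They prove a loss-dispersion guarantee without poisoning and a stationarity bound with poisoning. Neither result says what happens to an individual client under attack.

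The closest individual guarantee that we know comes from resource allocation. Shen et al. [9] bound the utility that one agent loses when $p$ others add constraints. Writing utility as $e^{-z}$, their bound is a factor $1+(2p+1)\sup a/\inf a$. They also show that a factor $\sup a/\inf a$ is unavoidable when utilities have arbitrary scale. This suggests that robustness must deteriorate with the range of the weight. Likelihoods, however, never exceed one, and their lower bound need not apply. We therefore ask: **how much can label poisoning harm each regular client, and must a fairer weight allow more harm?**

We answer this question for cross-entropy over convex classes of classifiers. Our contributions are: *(i)* a characterization of the attainable per-client loss changes for every weight, which yields the exact amplification factor and extends the dispersion guarantee of [8] to poisoned training; *(ii)* SatMean, which has both the smallest amplification factor and the best worst-client ratio among weights with finite amplification, together with a lower bound for arbitrary deterministic learning rules; and *(iii)* tight harm rates in the network size, for convex classes and for logistic regression.

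## 2. Problem Formulation

We use the client model of [7, 8]. The set $\mathcal N$ of $n$ clients consists of a regular set $\mathcal R$ of size $r\ge1$ and a poisoned set $\mathcal P$ of size $p$, and $\delta:=p/n$. Fix $K\ge2$ classes. A classifier $\pi$ assigns a probability vector $\pi(\cdot\mid x)$ to each input. Client $i$ has the loss
$$f_i(\pi):=\mathbb E_i[-\log\pi(y\mid x)]\in[0,\infty],$$
where $\mathbb E_i$ averages over its empirical or population distribution.

**Definition 1** ([7, 8]). A poisoned client relabels its data arbitrarily and otherwise obeys the protocol. We write $\widehat f_i$ for the loss on the labels actually used, so $\widehat f_i=f_i$ for $i\in\mathcal R$.

**Assumption 1.** The model class $\Pi$ is closed under convex combinations of predictions and contains the uniform classifier $\pi_{\rm u}$.

Examples are the class of all classifiers and the ensembles of any family that includes $\pi_{\rm u}$.

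A *weight* is a continuous nondecreasing function $a:[0,\infty)\to[0,\infty)$ that is positive and continuously differentiable on $(0,\infty)$. Set $\phi(z):=\int_0^za$ and $a_\infty:=\sup a$. FedAvg refers to $a\equiv1$. The clean and poisoned solutions are
$$\pi_{\mathcal R}\in\arg\min_{\pi\in\Pi}\sum_{i\in\mathcal R}\phi(f_i(\pi)),\qquad
\widetilde\pi\in\arg\min_{\pi\in\Pi}\sum_{i\in\mathcal N}\phi(\widehat f_i(\pi)).\tag{1}$$
An *instance* specifies the data, the sets $\mathcal R,\mathcal P$, and a class for which these minimizers exist. Assumption 1 is in force except in Theorem 5. For $i\in\mathcal R$, write
$$z_i:=f_i(\pi_{\mathcal R}),\qquad \widetilde z_i:=f_i(\widetilde\pi),\qquad d_i:=\widetilde z_i-z_i.$$
Comparison with $\pi_{\rm u}$ shows that these numbers are finite.

**Definition 2.** Let $h(d):=e^d+e^{-d}-2$. The *amplification factor* $M(a)$ is the smallest $M\in[0,\infty]$ such that
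$$\sum_{i\in\mathcal R}h(d_i)\le Mp$$
in every instance with $p\ge1$.

Since $h(d)\ge\max\{d^2,e^{|d|}-2\}$, this sum controls both small changes at many clients and a large change at one. Theorem 1 will show that it is exactly the quantity that limits attacks on FedAvg.

**Definition 3.** Let $z^\star:=\inf_{\pi\in\Pi}\max_{i\in\mathcal R}f_i(\pi)$ be the minimax loss [10]. The *worst-client ratio* $Q_r(a)$ is the smallest $Q$ such that $\max_iz_i\le Qz^\star$ in every instance with $r$ regular clients.

## 3. Proposed SatMean

Define $\lambda(z):=a(z)e^z$, which is strictly increasing. The analysis assigns the following cost to moving a client's loss from $z$ to $\widetilde z=z+d$:
$$c(z,\widetilde z):=a(\widetilde z)(e^d-1)-a(z)(1-e^{-d})
=(e^{-z}-e^{-\widetilde z})\big(\lambda(\widetilde z)-\lambda(z)\big).\tag{2}$$
The cost is positive unless $d=0$. Because $\lambda'=(a+a')e^z$, Cauchy's mean value theorem gives, for $d\ne0$,
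$$c(z,\widetilde z)=\big(a(\zeta)+a'(\zeta)\big)\,h(d)\quad\text{for some $\zeta$ strictly between $z$ and $\widetilde z$.}\tag{3}$$

A regular client is thus protected by its weight and also by the rate at which that weight rises when it is harmed. A poisoned client has weight at most $a_\infty$. Balancing the two through $a+a'=a_\infty=1$, with $a(0)=0$, gives
$$a_\star(z):=1-e^{-z},\qquad \phi_\star(z):=z+e^{-z}-1.\tag{4}$$
The function $\phi_\star$ itself is known. It is the LINEX loss [11] and, applied to a single sample, the Poly-1 loss with coefficient $-1$ [12].

Algorithm 1 inserts (4) into the FairMean iteration. We state it for an ensemble $\pi_w=\sum_jw_j\pi_j$ that includes $\pi_{\rm u}$, with $w$ in the simplex.

> **Algorithm 1: SatMean**
>
> **Input:** $w^0$, stepsize $\alpha$, number of rounds $T$. For $t=0,\dots,T-1$:
> 1. The server sends $w^t$ to all clients.
> 2. Client $i$ returns $v_i^t=\big(1-e^{-\widehat f_i(w^t)}\big)\nabla\widehat f_i(w^t)$.
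> 3. The server projects $w^t-\frac\alpha n\sum_iv_i^t$ onto the simplex to obtain $w^{t+1}$.

Suppose that the ensemble members output probabilities bounded away from zero, so that the local losses are $L$-smooth for some $L$. With $g_j:=\pi_j(y\mid x)/\pi_w(y\mid x)$, we have $\nabla\widehat f_i=-\mathbb E_ig$ and $\nabla^2\widehat f_i=\mathbb E_igg^\top\succeq\nabla\widehat f_i\nabla\widehat f_i^\top$. Hence
$$0\preceq\nabla^2(\phi_\star\circ\widehat f_i)\preceq(a_\star+a_\star')\nabla^2\widehat f_i=\nabla^2\widehat f_i.$$
Algorithm 1 is therefore projected gradient descent on a convex $L$-smooth function. With the unweighted stepsize $\alpha=1/L$, it converges to a poisoned solution with objective gap $O(1/T)$ [13, Ch. 10].

## 4. Theoretical Analysis

We treat harm first, then fairness, and finally the dependence on network size. All proofs appear in Appendix A. The starting point is a weighted form of the optimality condition familiar from mixture likelihoods [14] and Nash welfare [9, 15].

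**Lemma 1.** *Let $\mathcal S\subseteq\mathcal N$, and let $\pi\in\Pi$ have finite losses $s_i:=\widehat f_i(\pi)$ on $\mathcal S$. If $\pi$ minimizes $\sum_{i\in\mathcal S}\phi(\widehat f_i)$, then*
$$\sum_{i\in\mathcal S}a(s_i)\big(e^{s_i-\widehat f_i(\pi')}-1\big)\le0\qquad\text{for all }\pi'\in\Pi.\tag{5}$$
*If each client holds one sample and $\Pi$ is the convex hull of finitely many classifiers, then (5) for those classifiers is also sufficient.*

**Theorem 1.** *Let $a$ be any weight.*

*(i) In every instance,*
$$\sum_{i\in\mathcal R}c(z_i,\widetilde z_i)\le W:=\sum_{j\in\mathcal P}a(\widehat f_j(\widetilde\pi))\le p\,a_\infty.\tag{6}$$

*(ii) Conversely, fix $p\ge1$ and $k$ pairs $(z_i,\widetilde z_i)\in[0,\infty)^2$ with $\sum_{i\le k}c(z_i,\widetilde z_i)<p\,a_\infty$. For every sufficiently large $n$, some instance gives $k$ regular clients exactly these clean and poisoned losses.*

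*(iii) The amplification factor is*
$$M(a)=\frac{a_\infty}{\inf_{z>0}\big(a(z)+a'(z)\big)}\in[1,\infty].\tag{7}$$

Part (i) adds two optimality conditions, a device used by Shen et al. [9]. Parts (ii) and (iii) show that the resulting budget is the only constraint on the attacker. Taking $p=0$ in (i) also shows that the losses in (1) do not depend on the choice of minimizers.

FedAvg and SatMean both have $c=h$ and $a_\infty=1$. For either method, every list of changes with $\sum h(d_i)<p$ is attainable, and no list with $\sum h(d_i)>p$ is.

For FairMean, $a+a'=1+\kappa-\kappa\tau(s^{-1}-s^{-2})$ with $s=z+\tau$. Its infimum occurs at $s=\max\{2,\tau\}$, so
$$M=\frac{1+\kappa}{1+\kappa-\kappa\tau/4}\quad(\tau\le2),\qquad M=\frac{1+\kappa}{1+\kappa/\tau}\quad(\tau\ge2).$$
This always exceeds one, but it stays bounded as $\kappa\to\infty$. At $\tau=1$, it is below $4/3$. The weight $1+\kappa(1-e^{-z})$ has the same range as the FairMean weight and has $M=1$ for every $\kappa$.

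Theorem 1 yields fairness guarantees under attack. Let $F_{\mathcal R}$ and $\mathrm{Var}_{\mathcal R}$ be the mean and variance of the regular losses. Define the dispersion
$$D_\phi:=\frac1r\sum_{i\in\mathcal R}\phi(f_i)-\phi(F_{\mathcal R}).$$

**Corollary 1.** *If $M(a)<\infty$ and $\pi_{\rm avg}$ minimizes $F_{\mathcal R}$, then*
$$\max_{i\in\mathcal R}|d_i|\le\log\big(2+M(a)p\big),\qquad
\Big|\sqrt{\mathrm{Var}_{\mathcal R}(\widetilde\pi)}-\sqrt{\mathrm{Var}_{\mathcal R}(\pi_{\mathcal R})}\Big|\le\sqrt{\frac{M(a)\delta}{1-\delta}},$$
$$D_\phi(\widetilde\pi)\le D_\phi(\pi_{\rm avg})+\frac{a_\infty\delta}{1-\delta}.$$

For FairMean, $D_\phi$ equals $\kappa D_\tau$ in the notation of [8]. Under Assumption 1, the last bound therefore extends [8, Theorem 1] from $\delta=0$ to every $\delta<1$.

We next determine how much fairness is compatible with finite amplification.

**Theorem 2.** *Let $r\ge2$.*

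*(i) SatMean has $Q_r(a_\star)=(1+\sqrt r)/2$.*

*(ii) Every weight with $M(a)<\infty$ has $Q_r(a)\ge(1+\sqrt r)/2$.*

*(iii) Every weight with $a(0)>0$ has $Q_r(a)=r$. This includes FedAvg, FairMean and TERM.*

Among weights with finite amplification, SatMean thus minimizes $M$ and every $Q_r$ simultaneously. Accepting a larger finite $M$ cannot improve the ratio.

Definitions 2 and 3 extend to any deterministic rule that selects a model in $\Pi$ from the submitted datasets. Here $\pi_{\mathcal R}$ is its output on the regular datasets, and $\widetilde\pi$ is its output on all datasets.

**Theorem 3.** *Let $n\ge2$ and $Q\ge2$. A deterministic rule with worst-client ratio at most $Q$ for both $n-1$ and $n$ clients has amplification factor at least $(n-1)/(eQ)^2$.*

At amplification one, such a rule can improve on the SatMean ratio by at most a factor $e/2+o(1)$.

Unbounded weights have $M=\infty$, but their harm is finite for each $n$. To quantify it, rescale $a$ so that $a(0)\le1$, which leaves (1) unchanged, and set
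$$\Lambda(x):=\min\{z\ge0:\lambda(z)\ge x\}.$$
Let $\Delta_k(n,p)$ be the supremum of the $k$-th largest $d_i$ over instances with $n$ clients, $p$ of them poisoned.

**Theorem 4.** *(i) There is a constant $C$, depending only on $a$ and $K$, such that for all $1\le p,k\le n/4$,*
$$\big|\Delta_k(n,p)-\Lambda(B/k)\big|\le C,\qquad B:=p\,a\big(\Lambda(n/p)\big).\tag{8}$$

*(ii) If $a$ is unbounded, one client that flips all its labels can force $\max_id_i\to\infty$ as $n\to\infty$. This holds for the class of all binary classifiers on two inputs, with all clean losses equal to zero.*

Finally, convexity of the losses in the parameters cannot replace Assumption 1.

**Theorem 5.** *Let $\Pi$ be binary logistic regression with $w\in\mathbb R^2$ and inputs of norm at most $\sqrt2$. For any fixed weight and $p=1$, the supremum of $\max_id_i$ over instances with $n$ clients is $\Theta(\phi^{-1}(n))$.*

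This rate is $\Theta(n)$ for bounded weights and $o(n)$ for unbounded ones. For FairMean, one client's loss can rise by order $n$ even though the attack term in the stationarity bound of [8] is $O(n^{-2})$. Passing to ensembles of logistic predictors restores Assumption 1 and reduces its harm to $O(1)$. Mixing logistic predictors is also known to improve regret [16].

## 5. Examples

**Comparison of weights.** Table 1 specializes the theorems. The entries are analytical, and we report no experiments.

*Table 1. The last two columns give the largest increase in one client's loss caused by one poisoned client. The parameters $\kappa,q,\theta>0$ are fixed.*

| Method | $M$ | $Q_r$ | Convex classes | Logistic regression |
|---|---|---|---|---|
| FedAvg | $1$ | $r$ | $\operatorname{arcosh}\frac32-o(1)$ | $\Theta(n)$ |
| FairMean, $\tau=1$ | $\frac{4+4\kappa}{4+3\kappa}$ | $r$ | $\le\log3$ | $\Theta(n)$ |
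| $q$-FFL | $\infty$ | $\le r^{1/(q+1)}$ | $(q+o(1))\log\log n$ | $\Theta(n^{1/(q+1)})$ |
| TERM | $\infty$ | $r$ | $\frac{\theta}{(1+\theta)^2}\log n+O(1)$ | $\Theta(\log n)$ |
| SatMean | $1$ | $\frac{1+\sqrt r}2$ | $\operatorname{arcosh}\frac32-o(1)$ | $\Theta(n)$ |

**A numerical instance.** The gap in $Q_r$ matters when the minimax loss is small. Take $r=100$ and $(y,z,s)=(0.69,0,0.01)$ in the construction for Theorem 2. FedAvg leaves one client with loss $0.69$, whereas SatMean keeps every loss at most $0.055$.

**Scope.** The equality of harm for FedAvg and SatMean is a worst-case statement over data, and FedAvg can be more robust on a given instance. In particular, by (9), one attacker raises its mean regular loss by at most $1/r$. For SatMean this increase can be of order $r^{-1/2}$. The proof of Theorem 3 shows that every deterministic rule with ratio $O(\sqrt r)$ pays this price.

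**Future work.** It remains open to close the constant gap in Theorem 3 and to obtain comparable guarantees for test accuracy.

## Appendix A. Supporting Proofs

Several proofs use *three-model instances*. Each client holds one sample with its own input, and $\Pi=\operatorname{conv}\{\pi^0,\pi^1,\pi_{\rm u}\}$. A client has *type* $(s,s')\in[0,\infty]^2$ if $\pi^0$ and $\pi^1$ give its submitted label probabilities $e^{-s}$ and $e^{-s'}$. Types can be prescribed freely. Throughout, $b:=\log(3/2)$, so that $e^b/K-1\le-1/4$.

*Proof of Lemma 1.* For $\omega\in(0,1)$, let $\pi_\omega:=(1-\omega)\pi+\omega\pi'$. The map $u\mapsto\log(1-\omega+\omega e^u)$ is convex, so Jensen's inequality gives
$$\widehat f_i(\pi_\omega)=s_i-\mathbb E_i\log\Big(1-\omega+\omega\frac{\pi'}{\pi}\Big)\le s_i-\log\big(1-\omega+\omega e^{s_i-\widehat f_i(\pi')}\big).$$
This also holds when $\widehat f_i(\pi')=\infty$. Apply $\phi$ to the right side and sum over $\mathcal S$. By optimality of $\pi$, the result is at least its value at $\omega=0$. Its right derivative at zero is therefore nonnegative, which is (5).

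With one sample per client, $e^{-\widehat f_i(\pi')}$ is linear in $\pi'$, so (5) extends from the generators to their convex hull. For any $\pi'$ with finite losses, convexity of $\phi$ and $u\le e^u-1$ then give
$$\sum_{i\in\mathcal S}\big[\phi(s_i)-\phi(\widehat f_i(\pi'))\big]\le\sum_{i\in\mathcal S}a(s_i)\big(s_i-\widehat f_i(\pi')\big)\le0.\qquad\square$$

*Proof of Theorem 1.* (i) Apply (5) at $\widetilde\pi$ with $\mathcal S=\mathcal N$. The poisoned terms sum to at least $-W$, so
$$\sum_{i\in\mathcal R}a(\widetilde z_i)\big(e^{\widetilde z_i-f_i(\pi')}-1\big)\le W\qquad\text{for all }\pi'\in\Pi.\tag{9}$$
Taking $\pi'=\pi_{\mathcal R}$ gives $\sum_{\mathcal R}a(\widetilde z_i)(e^{d_i}-1)\le W$. Applying (5) at $\pi_{\mathcal R}$ with $\mathcal S=\mathcal R$ and $\pi'=\widetilde\pi$ gives $\sum_{\mathcal R}a(z_i)(e^{-d_i}-1)\le0$. The sum of these inequalities is (6).

(ii) Choose a finite $\ell$ with $p\,a(\ell)>\sum_{i\le k}c(z_i,\widetilde z_i)$. Set
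$$m:=n-p-k,\qquad S:=\sum_{i\le k}a(z_i)(1-e^{-d_i}),\qquad \eta:=\log\Big(1+\frac{S}{m\,a(b)}\Big).$$
For large $n$, $\eta$ is defined, and $\eta\to0$. Use $k$ regular clients of types $(z_i,\widetilde z_i)$, $m$ regular clients of type $(b,b-\eta)$, and $p$ poisoned clients of type $(\infty,\ell)$. We check (5) in each direction.

- At $\pi^0$ toward $\pi^1$, the sum over $\mathcal R$ is $-S+m\,a(b)(e^\eta-1)=0$.
- At $\pi^1$ toward $\pi^0$, the sum over $\mathcal N$ is
$$\sum_{i\le k}a(\widetilde z_i)(e^{d_i}-1)-Se^{-\eta}\frac{a(b-\eta)}{a(b)}-p\,a(\ell).$$
It converges to $\sum_{i\le k}c(z_i,\widetilde z_i)-p\,a(\ell)<0$.
- Toward $\pi_{\rm u}$, in both cases, each of the $m$ added clients contributes at most $-a(b)/4+o(1)$. The remaining terms are finite and independent of $n$.

For large $n$, Lemma 1 shows that $\pi^0$ is the clean solution and $\pi^1$ is the poisoned solution.

(iii) Let $\mu:=\inf_{z>0}(a(z)+a'(z))$. Equations (3) and (6) give $M(a)\le a_\infty/\mu$.

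For the reverse inequality, fix $z>0$ and $0<M'<a_\infty/(a(z)+a'(z))$. For each $k$, choose $d>0$ with $k\,h(d)=M'$. As $k\to\infty$, we have $d\to0$, and (3) gives
$$k\,c(z,z+d)\to M'\big(a(z)+a'(z)\big)<a_\infty.$$
Part (ii), with $p=1$ and $k$ copies of $(z,z+d)$, yields $M(a)\ge M'$. Taking the supremum over $M'$ and $z$ proves the formula. Finally, a bounded weight has $\inf a'=0$, so $\mu\le a_\infty$ and $M(a)\ge1$. $\square$

*Proof of Corollary 1.* The first bound follows from $e^{|d|}\le2+h(d)$. Standard deviation is a seminorm bounded by the root mean square, and $r^{-1}\sum_{\mathcal R}d_i^2\le M(a)p/r$. Since $p/r=\delta/(1-\delta)$, the second bound follows.

For the third, convexity of $\phi$, the inequality $u\le e^u-1$, and (9) give
$$\sum_{i\in\mathcal R}\big[\phi(\widetilde z_i)-\phi(f_i(\pi_{\rm avg}))\big]\le\sum_{i\in\mathcal R}a(\widetilde z_i)\big(\widetilde z_i-f_i(\pi_{\rm avg})\big)\le p\,a_\infty.$$
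Divide by $r$ and use $\phi(F_{\mathcal R}(\widetilde\pi))\ge\phi(F_{\mathcal R}(\pi_{\rm avg}))$. $\square$

*Proof of Theorem 2.* We begin with the upper bounds. Fix $s>z^\star$ and a classifier whose regular losses are all at most $s$. For SatMean, (5) implies $\sum_{\mathcal R}(1-e^{-z_i})(e^{z_i-s}-1)\le0$. Direct expansion gives
$$(1-e^{-z})(e^{z-s}-1)=e^{-s/2}\big[h(z-s/2)-h(s/2)\big].$$
Therefore
$$\sum_{i\in\mathcal R}h(z_i-s/2)\le r\,h(s/2)\le h(\sqrt r\,s/2),$$
where the last step follows from the power series of $h$. Hence $z_i\le(1+\sqrt r)s/2$ for every $i$.

For any weight, optimality and convexity give $\phi(\max_iz_i)\le r\phi(s)\le\phi(rs)$. Letting $s\downarrow z^\star$ proves the upper bounds in (i) and (iii). The first of these two inequalities also gives the $q$-FFL ratio in Table 1.

For the lower bounds, let $0\le z<s<y\le\log2$. Use one client of type $(y,s)$ and $r-1$ clients of type $(z,s)$, so that $z^\star\le s$. At $\pi^0$, every term of (5) toward $\pi_{\rm u}$ is nonpositive. Thus $\pi^0$ is the clean solution, and $Q_r(a)\ge y/s$, whenever
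$$a(y)(e^{y-s}-1)\le(r-1)\,a(z)(1-e^{z-s}).\tag{10}$$

If $a(0)>0$, take $z=0$ and $y=Qs$ with $1<Q<r$. After division by $s$, the two sides of (10) tend to $a(0)(Q-1)$ and $a(0)(r-1)$ as $s\to0$. So (10) holds for small $s$, which proves (iii).

Now suppose $M(a)<\infty$, so that $\mu>0$. Integrating $\lambda'\ge\mu e^z$ gives
$$a(z)\ge\mu(1-e^{-z}).\tag{11}$$
Fix $1<Q<(1+\sqrt r)/2$, and take $s=2z$ and $y=2Qz$. If (10) failed for all small $z>0$, then
$$\liminf_{z\downarrow0}\frac{a(2Qz)}{a(z)}\ge\frac{r-1}{2(Q-1)}>2Q,$$
because $4Q(Q-1)<r-1$. There would then be $\beta>2Q$ and $x_0>0$ such that $a(x_j)\le\beta^{-j}a(x_0)$ for $x_j:=x_0(2Q)^{-j}$. This gives $a(x_j)/x_j\to0$, contradicting (11). Hence $Q_r(a)\ge Q$, which proves (ii). Since $M(a_\star)=1$, it also completes (i). $\square$

*Proof of Theorem 3.* Let $s:=1/Q<\log2$. Use $n-1$ regular clients of type $(0,s)$ and one poisoned client of type $(\infty,s)$. On the regular data alone, $z^\star=0$, so the rule gives $z_i=0$.

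The $n$ submitted datasets could also come from $n$ regular clients, whose minimax loss would be at most $s$. The rule must therefore give the last client loss at most $Qs=1$.

For a classifier in $\Pi$, let $u$ be the common probability of the regular labels and $v$ the probability of the poisoned label. The linear inequality $1-u\ge(e^s-1)v$ holds at $\pi^0$, $\pi^1$ and $\pi_{\rm u}$, and hence on $\Pi$. At $\widetilde\pi$ we have $v\ge1/e$, so every regular client has
$$d_i=-\log u\ge1-u\ge\frac se=\frac1{eQ}.$$
Summing $h(d_i)\ge d_i^2$ proves the claim. $\square$

*Proof of Theorem 4.* (i) Monotonicity of $a$ gives
$$\Lambda(Ax)\le\Lambda(x)+\log A\qquad(A\ge1).\tag{12}$$
Set $\ell:=\Lambda(n/p)$. Since $n/p>a(0)$, we have $\lambda(\ell)=n/p$ and $B=ne^{-\ell}\le n$.

For the upper bound, let $s_i:=\widehat f_i(\widetilde\pi)$. Condition (5) toward $\pi_{\rm u}$ reads $\sum_{\mathcal N}a(s_i)(e^{s_i}-K)\le0$. Separating the cases $e^z\ge2K$ and $e^z<2K$ shows that
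$$a(z)(e^z-K)\ge\tfrac12\lambda(z)-K\,a(\log2K).$$
Thus $\sum_{\mathcal N}\lambda(s_i)\le C_1n$, where $C_1:=2K\,a(\log2K)$. Every $z\ge0$ satisfies $a(z)\le a(\ell)+e^{-\ell}\lambda(z)$. Summing over $\mathcal P$ gives $W\le(1+C_1)B$.

If $d_i\ge d\ge1$, then (2) and monotonicity of $a$ give
$$c(z_i,\widetilde z_i)\ge a(\widetilde z_i)h(d_i)\ge\lambda(d)(1-e^{-d})^2\ge\lambda(d)/3.$$
If this holds for $k$ clients, (6) yields $k\lambda(d)\le3(1+C_1)B$. By (12),
$$d\le\Lambda(B/k)+\log(3+3C_1).$$
The same bound is trivial for $d<1$.

For the lower bound, set
$$\gamma:=\min\{1,a(b)/8\},\qquad \ell':=\Lambda(\gamma n/p)\le\ell,\qquad d:=\Lambda(\gamma B/k).$$
By (12), $d\ge\Lambda(B/k)-\log(1/\gamma)$, so it suffices to show $\Delta_k\ge d$. If $d=0$, take $\Pi=\{\pi_{\rm u}\}$. Otherwise $k\lambda(d)=\gamma B$.

Use $k$ regular clients of type $(0,d)$, the other $r-k\ge n/2$ regular clients of type $(b,b)$, and poisoned clients of type $(\infty,\ell')$. Then $\pi^0$ minimizes every regular loss and is the clean solution. At $\pi^1$ toward $\pi^0$, the sum in (5) is
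$$k\,a(d)(e^d-1)-p\,a(\ell')\le\gamma B-\gamma ne^{-\ell'}\le0.$$
Toward $\pi_{\rm u}$, the three groups contribute as follows.

- The first $k$ clients contribute at most $k\lambda(d)/K\le\gamma n/2$.
- The poisoned clients contribute at most $p\lambda(\ell')/K\le\gamma n/2$ if $\ell'>0$, and at most zero if $\ell'=0$.
- The remaining clients contribute at most $-n\,a(b)/8\le-\gamma n$.

By Lemma 1, $\pi^1$ is the poisoned solution, which proves (8).

(ii) Let both inputs $x_0,x_1$ have true label $1$. One regular client holds $x_1$, and the other $n-2$ hold $x_0$. The poisoned client holds one copy of each input and flips both labels. All clean losses are zero.

Let $s$ and $d$ be the regular losses on $x_0$ and $x_1$ at the poisoned solution. The poisoned loss is
$$-\tfrac12\log(1-e^{-s})-\tfrac12\log(1-e^{-d}).$$
Finiteness of the objective forces $s,d\in(0,\infty)$. Setting both partial derivatives to zero gives
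$$(n-2)\,a(s)(e^s-1)=W/2=a(d)(e^d-1).$$
If $W$ were bounded along a sequence $n\to\infty$, the first equality would give $s\to0$. The poisoned loss would then diverge, and so would $W$, because $a$ is unbounded. Hence $W\to\infty$, and the second equality gives $d\to\infty$. $\square$

*Proof of Theorem 5.* The function $\phi^{-1}$ is increasing, concave and zero at zero. Scaling its argument by a constant therefore changes its value by at most a constant factor. Comparison with $w=0$ gives $\phi(\widetilde z_i)\le n\phi(\log2)$, which proves the upper bound.

For the lower bound, write $w=(u,v)$ and define
$$\sigma(s):=\log\big(2\cosh(s/2)\big),\qquad g(s):=\sigma(s)-s/4.$$
These are the average logistic losses at logit $s$ when one half and three quarters of the labels are positive, respectively. We have $\sigma(s)\ge|s|/2$ and $\sigma'(s)=\frac12\tanh(s/2)$. Consequently $g\ge g(\log3)>1/2$, and $g'(s)\le-1/8$ for $s\le1/2$.

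Let $m:=n-2$, let $Y$ solve $Ya(Y)=m\,a(1/2)/64$, and set $\varepsilon:=1/(4Y)$. For large $n$, $\varepsilon\le1$. Use the following clients.

- Each of $m$ regular clients holds four copies of $(\varepsilon,0)$, three labeled positive. Its loss is $g(\varepsilon u)$.
- One regular client, the target, holds two copies of $(1,1)$ with opposite labels. Its loss is $\sigma(u+v)$.
- The poisoned client holds two positive copies of $(1,-1)$ and flips one label. Its loss is $\sigma(u-v)$.

The point $u=-v=\varepsilon^{-1}\log3$ minimizes every regular loss, so the target's clean loss is $\log2$.

The poisoned objective is coercive, and strict convexity of $\phi\circ\sigma$ forces $v=0$ at its minimizer. Let $y:=\sigma(u)$ be the target's loss there. Stationarity in $u$ gives
$$2a(y)\sigma'(u)=-m\varepsilon\,a\big(g(\varepsilon u)\big)\,g'(\varepsilon u).$$
If $\varepsilon u\ge1/2$, then $y\ge u/2\ge Y$. Otherwise, the displayed equation gives $a(y)\ge m\varepsilon\,a(1/2)/8=2a(Y)$, so again $y\ge Y$.

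Finally, $\phi(2Y)\ge Ya(Y)=\Omega(n)$. The target's loss therefore rises by at least $Y-\log2=\Omega(\phi^{-1}(n))$. $\square$
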